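# The Regret of Sparse Contextual Bandits with Adversarial Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies high-dimensional linear contextual bandits in which an adversary chooses new coefficients in every round. The contexts are i.i.d., sub-Gaussian and non-degenerate, and their distribution is unknown. The arms use $m$ coefficient vectors in $\mathbb R^d$, all supported on one unknown set of size at most $k$. We give a polynomial-time method whose expected regret against any fixed policy is $\tilde O(mk^{3/2}\sqrt T)$, with only polylogarithmic dependence on $d$. Given $mk^2T$ unlabeled contexts, the same method has regret $\tilde O(\sqrt{mkT})$, which we prove is minimax optimal up to logarithms. Earlier efficient methods with $\sqrt T$ regret either need fixed coefficients or pay a polynomial in $d$. We need no margin condition, no minimum signal strength and no sparsity of the inverse covariance.

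## 1 Introduction

Many decision systems observe a large number of covariates, choose an action, and see the reward of that action only. This is the **Contextual Bandit** problem. When the number of covariates $d$ exceeds the number of rounds $T$, learning requires structure, and the usual choice is **Sparsity**: only $k\ll d$ covariates affect the reward. In applications such as recommendation, the set of relevant covariates can be stable while their effects change quickly. This calls for **Adversarial Coefficients**, where each round has its own regression model and supplies a single sample from it.

For fixed coefficients, researchers have developed many sparse methods (Bastani and Bayati, 2020; Ren and Zhou, 2020; Oh et al., 2021; Ariu et al., 2022; Chakraborty et al., 2023). Under diversity conditions on the contexts, their regret is polylogarithmic in $d$. Their analyses rely on estimating one true coefficient vector, which does not exist when the coefficients change arbitrarily.

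For adversarial coefficients and i.i.d. contexts, Neu and Olkhovskaya (2020) obtained $\sqrt T$ regret efficiently, given access to the context distribution. Liu et al. (2023) and van Erven et al. (2025) removed this access. All these bounds are polynomial in $d$, so they are vacuous when $d\ge T$. Exp4 (Auer et al., 2002) over sparse policies avoids this dependence, but it enumerates all supports. The method of Syrgkanis et al. (2016) needs an optimization oracle over policies and has regret of order $T^{2/3}$. (See Table 1.) This leaves the following question: *can a polynomial-time method have $\sqrt T$ regret, polylogarithmic in $d$, against adversarial sparse coefficients?*

**Table 1.** Regret with $K$ arms, up to logarithms and conditioning constants. Here $m=1$ means one coefficient vector shared by all arms, and $m=K$ means one per arm. The assumptions on contexts differ between rows.

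| Method | Coefficients | Polynomial time | Extra access to contexts | Regret |
|---|---|---|---|---|
| Ours | adversarial | yes | none | $mk^{3/2}\sqrt T$ |
| Ours | adversarial | yes | $mk^2T$ samples | $\sqrt{mkT}$ |
| Ren and Zhou, $m=1$ | fixed | yes | none | $\sqrt{kT}$ |
| Neu and Olkhovskaya, $m=K$ | adversarial | yes | the distribution | $\sqrt{KdT}$ |
| Liu et al., $m=1$ | adversarial | yes | none | $d^2\sqrt T$ |
| van Erven et al., $m=1$ | adversarial | yes | none | $d^{3/2}\sqrt T$ |
| Exp4 over sparse policies | adversarial | no | none | $\sqrt{KmkT}$ |

We make three contributions. First, we answer the question positively under a non-degeneracy condition that covers Gaussian and randomly perturbed contexts. Second, we prove a lower bound that matches our rate when unlabeled contexts are available. Third, we show how to compute an approximate inverse of a population covariance matrix from a number of samples polylogarithmic in $d$, even when the true inverse is dense. We know of no earlier polynomial-time guarantee of order $\sqrt T$ for this problem in the regime $d\gg T$.

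## 2 Method

We first describe the model and then the algorithm.

### 2.1 Problem setting

There are $K\ge2$ arms, divided into $m$ nonempty groups by a known map $a\mapsto g(a)$. In round $t$, the adversary chooses $\theta_{t,1},\dots,\theta_{t,m}\in\mathbb R^d$, possibly depending on the whole past. Then a fresh context $X_t\in\mathbb R^{K\times d}$ with rows $x_{t,a}$ is drawn from a fixed unknown distribution. The learner sees $X_t$, picks an arm $A_t$, and observes
$$
y_t=\langle x_{t,A_t},\theta_{t,g(A_t)}\rangle+\epsilon_t .
$$
Before the first round, the learner receives $N\ge0$ independent unlabeled contexts. Taking $m=1$ gives the shared-parameter model. Taking $m=K$ with equal rows gives the model with one context and one parameter per arm.

A policy $\pi$ maps contexts to distributions over arms. For $A\sim\pi(\cdot\mid X)$, let $z_g=x_A\mathbf 1\{g(A)=g\}$ and define
$$
p_g(\pi)=\mathbb P(g(A)=g),\qquad c_g(\pi)=\mathbb Ez_g,\qquad \Sigma_g(\pi)=\mathbb Ez_gz_g^\top .
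$$
If the learner uses policy $\pi_t$ in round $t$, its regret against all fixed policies is
$$
R_T=\sup_\pi\ \mathbb E\sum_{t=1}^T\sum_{g=1}^m\langle c_g(\pi)-c_g(\pi_t),\theta_{t,g}\rangle .
$$

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|v\|_H^2=v^\top Hv$. We make three assumptions. The numbers $k\le d$ and $\kappa\in(0,1]$ are known.

**(A1) Common support.** There is a fixed set $S$ with $|S|\le k$ that contains the support of every $\theta_{t,g}$, and $\|\theta_{t,g}\|_1\le1$. The learner knows a subset $J_0\subseteq S$, which may be empty or may hold an intercept.

**(A2) Sub-Gaussian tails.** For every arm $a$ and unit vector $v$, $\mathbb E\exp(\langle v,x_a\rangle^2)\le2$. Given the past, $\theta_t$, $X_t$ and $A_t$, the noise has mean zero and $\mathbb E\exp(\epsilon_t^2)\le2$.

**(A3) Non-degeneracy.** For every arm, $\mathbb Ex_ax_a^\top\succeq\kappa I$. Moreover, if $J_0\subseteq J\subseteq S$ and $\pi$ depends only on the columns of $X$ in $J$, then
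$$
v^\top\Sigma_g(\pi)v\ge\kappa\,p_g(\pi)\,\|v_{J^c}\|^2\qquad\text{for all }v\text{ and }g .
$$

**Remark 2.1 (When (A3) holds).** The condition says that covariates ignored by a policy still vary. Here are two examples with $J_0=\emptyset$.

1. Let $X=X^0+\Xi$, where $\Xi$ is independent of $X^0$ and has independent centered columns whose entries have variance at least $\kappa$. Conditioning on $X^0$ and on the columns of $\Xi$ in $J$ proves (A3). This covers a Gaussian context with covariance at least $\kappa I$, independent binary covariates, and an i.i.d. version of the perturbed contexts of Kannan et al. (2018).
2. Let $m=1$, and suppose $\mathbb P(|\langle v,x_a\rangle|\le h)\le1/(2K)$ for all arms and unit vectors. A union bound over arms proves (A3) with $\kappa=h^2/2$.

The condition does not make exploration unnecessary. A group may be optimal with arbitrarily small probability, and with an intercept the model contains the adversarial multi-armed bandit.

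### 2.2 Our method

We run exponential weights on a working set $J$ of coordinates, and enlarge $J$ using statistics pooled over rounds.

The first two rounds are played arbitrarily. Epoch $i\ge1$ consists of rounds $2^i+1,\dots,2^{i+1}$, and the method restarts in each epoch. *In the description and analysis of one epoch, $T=2^i$ denotes its length.* Let
$$
n=\min\{\lfloor(N+T)/2\rfloor,\ mk^2T\}.
$$
The *pool* consists of the first $2n$ contexts available before the epoch, counting the unlabeled ones. We attach an independent uniform seed to each, so that any policy can be replayed on the pool.

For a large absolute constant $C_0$, set
$$
L=C_0\log(2dKT),\quad \Lambda=300L/\kappa,\quad \eta=\sqrt{k/n},\quad \tau=\Lambda^5\eta,\quad p_0=\tau k,\quad \gamma=mp_0,
$$
$$
D=\Lambda mk^2,\qquad \mu=\Lambda^3\eta\sqrt{mk},\qquad b=\Lambda^3/\sqrt{p_0},\qquad \nu=\Lambda^{-2}\sqrt{D/n}.
$$
Let $\operatorname{clip}(\cdot)$ truncate every entry to $[-b,b]$. If $\gamma>1/2$, we play the epoch arbitrarily. Otherwise we start with $J=J_0$ and zero polynomials $P_1,\dots,P_m$, and repeat the following five operations.

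**Play.** With probability $1-\gamma$, choose arm $a$ with probability proportional to $\exp(\eta P_{g(a)}(x_a))$. With probability $\gamma$, choose uniformly among $m$ fixed representatives, one from each group. This defines $\pi_t$.

**Replay.** For each group $g$, replay $\pi_t$ on the pool to obtain values $z^1,\dots,z^{2n}$ of $z_g$. Let $\hat p$ be the frequency of group $g$ in the first half. Let $\hat c$ and $\hat\Sigma$ be the first and second empirical moments of $z^s\mathbf 1\{\|z^s\|_\infty\le\sqrt L\}$ in that half. Define the block-diagonal matrix
$$
H=\operatorname{diag}(\hat\Sigma_{JJ},\ \hat p\,I_{J^c}).
$$

**Invert.** A *block* is either $J$ or a singleton outside $J$. For each nonempty block $B$, let $U$ consist of the rows of $H^{1/2}$ in $B$. Put $\varphi(r)=\sqrt{\|r\|^2+(D/\nu)^2}$. For a matrix $M$ with columns $M_j$, let $W(M)$ have columns $e^{\nu\varphi(M_j)}M_j/\varphi(M_j)$. Starting from $M^0=0\in\mathbb R^{|B|\times d}$, iterate for $s=1,\dots,n$:
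$$
W=W(M^{s-1}),\qquad G^s=\Lambda\,(WHW^\top)^{\dagger/2}\,W,
$$
$$
M^s=M^{s-1}+U-\operatorname{clip}\big(G^sz^{n+s}(z^{n+s})^\top\big).\tag{1}
$$
Here $\dagger/2$ denotes the square root of the pseudoinverse. The rows in $B$ of the matrix $G\in\mathbb R^{d\times d}$ are defined as $\frac1n\sum_sG^s$.

**Update.** For each group, using its own $H$, $G$ and $\hat p$, set
$$
u_{t,g}=\operatorname{clip}\big(G\,x_{t,A_t}\,y_t\big)\,\mathbf 1\{g(A_t)=g\},\qquad \hat\theta_{t,g}=H^{-1/2}u_{t,g},
$$
$$
\beta_{t,g}(x)=x_J^\top H_{JJ}^{-1}x_J+k/\hat p .
$$
Let $r_{t,g}(x)$ be the polynomial $\langle x_J,\hat\theta_{t,g,J}\rangle+\tau\beta_{t,g}(x)$, with its $|J|^2+|J|+1$ coefficients rounded toward zero to multiples of $T^{-5}$. Add $r_{t,g}$ to $P_g$.

**Screen.** Each $j\notin J$ has $m+1$ tests, defined by weights $\omega_{s,g}$:

- (a) for each group $g_0$, the weights $\omega_{s,g}=\eta\sqrt k\,\mathbf 1\{g=g_0\}$;
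- (b) the weights $\omega_{s,g}=\eta k\,\hat c_{s,g,j}$.

With $\alpha_{s,g}=\omega_{s,g}/\sqrt{\hat p_{s,g}}$, a test computes
$$
F_t=\sum_{s\le t}\sum_g\omega_{s,g}\hat\theta_{s,g,j},\qquad
w_t=L+\sum_{s\le t}\sum_g\big(\Lambda^4\alpha_{s,g}^2+2\mu|\alpha_{s,g}|\big).\tag{2}
$$
We add $j$ to $J$ if one of its tests has $|F_t|>w_t$.

If $|J|$ exceeds $k$, some $\hat p$ vanishes, or some $H$ is singular, we finish the epoch arbitrarily.

Several ingredients come from earlier work. Exponential weights for each context, analyzed through an independent context, are due to Neu and Olkhovskaya (2020). The bonus $\beta$ follows Auer et al. (2002) and Luo et al. (2021). Liu et al. (2023) reuse past contexts through a union bound over policies. Carpentier and Munos (2012) and Dai et al. (2023) select a working set by tests when the coefficients are fixed. Wang and Honorio (2020) recover a common support by pooling samples whose coefficients are i.i.d. perturbations of one vector. Iteration (1) is an approachability strategy in the sense of Blackwell (1956).

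## 3 Main results

We begin with the upper bound.

**Theorem 3.1.** *Under (A1)–(A3), the method of Section 2.2 uses a number of real operations polynomial in $d$, $K$ and $T$. For an absolute constant $C$, its regret over $T$ rounds satisfies*
$$
R_T\le C\left(\frac{\log(2dKT)}{\kappa}\right)^{6}\left(\sqrt{mkT}+\frac{mk^{3/2}\,T}{\sqrt{N+T}}\right).
$$
*In particular, for constant $\kappa$:*

1. *with no unlabeled contexts, $R_T\in\tilde O(mk^{3/2}\sqrt T)$;*
2. *with $N\ge mk^2T$, $R_T\in\tilde O(\sqrt{mkT})$.*

**Remark 3.2 (The two kinds of tests).** The method need not recover all of $S$. Test (a) finds coordinates whose summed coefficient is large, since the comparator can profit from those. A coefficient that cancels over time is useless to a fixed comparator. It can still hurt the learner, because its sign can follow the changes in $\pi_t$. Test (b) finds these coordinates.

The next theorem shows that the second rate cannot be improved beyond logarithms. Its proof is in Appendix E.

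**Theorem 3.3.** *Let $2\le k\le d$ and $T\ge mk^2$, and fix any division of $K\ge2$ arms into $m$ groups. There is a context distribution satisfying (A2) and (A3), with $\kappa=1/16$ and $J_0=\{1\}$, such that every learner has*
$$
R_T\ge\sqrt{mkT}/120
$$
*on some instance satisfying (A1) and (A2). This holds even if the coefficients are constant in time and the learner knows $S$ and the context distribution.*

Thus, with $mk^2T$ unlabeled contexts and constant $\kappa$, the unknown support, the adversarial coefficients and the polynomial running time together cost only logarithmic factors.

## 4 Outline of the proof of Theorem 3.1

This section states five lemmas and derives the theorem from them. Appendices A–D prove the lemmas in full. The main task is the following bound.

**Proposition 4.1.** *The regret of one epoch is at most $\Lambda^6\bar R$, where $\bar R=\eta mkT$.*

**Step 1:** Show that $H$ approximates the design matrix of a fixed policy.

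**Step 2:** Show that (1) gives nearly unbiased estimates, uniformly over the policies we can play.

**Step 3:** Bound the regret inside the working set, keeping a surplus from the bonus.

**Step 4:** Use that surplus to pay for the coordinates outside the working set.

By Jensen's inequality and (A2), $\mathbb E\max_a|\langle x_a,v_a\rangle|\le\sqrt L$ whenever all $\|v_a\|\le1$. So the regret of a round, or its part on any set of coordinates, is at most $2\sqrt L$. If $\gamma>1/2$, then $2\sqrt L\,T\le4\sqrt L\Lambda^5\bar R$, which proves the proposition.

From now on assume $\gamma\le1/2$. Together with $n\le mk^2T$, this gives
$$
2\Lambda^5mk\le\frac1\eta\le\bar R\le T,\qquad np_0\ge\Lambda^9kD,\qquad \frac Dn=\Lambda\eta^2mk\ge\frac1T,\qquad \kappa p_0\ge\frac1T.\tag{3}
$$

### 4.1 The design of a fixed policy

Call $(J,P_1,\dots,P_m)$ *admissible* if $J_0\subseteq J\subseteq S$ and each $P_g$ is a quadratic polynomial in $x_J$ with coefficients in $T^{-5}\mathbb Z\cap[-T^2,T^2]$. Fix an admissible state, its policy, and a group. We drop the group index and put $H^0=\operatorname{diag}(\Sigma_{JJ},pI_{J^c})$.

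**Lemma 4.2.** *With probability at least $1-e^{-D}$ over the first half of the pool,*
$$
\tfrac12H^0\preceq H\preceq2H^0,\qquad \Lambda^{-1}H\preceq\Sigma\preceq\Lambda H,\qquad \frac{p_0}\Lambda I\preceq H\preceq\Lambda I,
$$
$$
\|\hat c-c\|_\infty\le\Lambda\sqrt{pD/n}.\tag{4}
$$
*In addition, every policy with $p_g\ge p_0$, admissible or not, satisfies $\|c_g\|\le\sqrt{2L}\,p_g$.*

### 4.2 An approximate inverse

**Lemma 4.3.** *Suppose (4) holds, and fix a block $B$. The rows $G_B$ produced by (1) satisfy $\|G_BH^{1/2}\|\le\Lambda$. With probability at least $1-2e^{-D}$ over the second half of the pool, every column of $G_B\Sigma-U$ has norm at most $\mu$.*

The guarantee concerns the population matrix $\Sigma$, which is what a fresh sample requires. The program of Javanmard and Montanari (2014) controls the corresponding error for the sample covariance. The bounds of Cai et al. (2011) depend on the $\ell_1$ norms of the rows of $\Sigma^{-1}$.

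There are at most $2^k(3T^7)^{3mk^2}\le e^{Lmk^2}$ admissible states. Hence both lemmas hold for all admissible states, groups and blocks, except with probability
$$
3md\,e^{Lmk^2-D}\le e^{-L}.
$$
We call such a pool *good*. In Lemmas 4.4–4.6 we condition on a good pool and on the history before the epoch.

Let $J_t$ be the working set at the start of round $t$, and let $\chi_t=\mathbf 1\{J_t\subseteq S\}$. Write $\mathbb E_t$ for expectation given everything determined before $X_t$ is drawn, including $\theta_t$.

**Lemma 4.4.** *If $\chi_t=1$, the state in round $t$ is admissible. Moreover, for every group $g$, block $B$ and coordinate $j$,*
$$
\big\|(\mathbb E_tu_{t,g}-H_{t,g}^{1/2}\theta_{t,g})_B\big\|\le2\mu,\qquad \mathbb E_tu_{t,g,j}^2\le\Lambda^4 .
$$

### 4.3 Regret inside and outside the working set

Fix a comparator. Mix it, with weight $\gamma$, with the uniform distribution on the representatives, and call the result $\pi^*$. This changes the regret by at most $2\sqrt L\gamma T=2\sqrt L\Lambda^5\bar R$.

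Write $p_g^*=p_g(\pi^*)\ge p_0$, $c_g^*=c_g(\pi^*)$ and $c_{t,g}=c_g(\pi_t)$. Define
$$
R_{\rm in}=\sum_{t,g}\chi_t\sum_{j\in J_t}(c^*_{g,j}-c_{t,g,j})\theta_{t,g,j},\qquad
Q=\tau\sum_{t,g}\chi_t\,\frac{k\,p_g^*}{\hat p_{t,g}}\ge0 .
$$
Define $R_{\rm out}$ like $R_{\rm in}$, with the inner sum over $j\in S\setminus J_t$.

**Lemma 4.5.** $\mathbb E[R_{\rm in}+Q]\le10\Lambda^5\bar R$.

**Lemma 4.6.** *With probability at least $1-2d(m+1)e^{-L}$, we have $\chi_t=1$ in every round and $R_{\rm out}\le Q+2\Lambda^5\bar R$.*

### 4.4 Bound on the total regret

A bad pool, or a failure of Lemma 4.6, adds at most $2\sqrt L\,T$ to the regret. These events have total probability at most $5dKe^{-L}$, so they contribute at most $1$ in expectation. The term $Q$ cancels between the last two lemmas. The regret of the epoch is therefore at most
$$
(12+2\sqrt L)\Lambda^5\bar R+1\le\Lambda^6\bar R ,
$$
which proves Proposition 4.1.

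Now let $T$ be the total horizon. Complete the last epoch with zero coefficients. An epoch of length $T_i\le T$ has
$$
\bar R\le\sqrt{mkT_i}+\frac{2mk^{3/2}T_i}{\sqrt{N+T_i}}
\le\sqrt{T_i}\left(\sqrt{mk}+2mk^{3/2}\sqrt{\frac T{N+T}}\right).
$$
Summing this geometric series, and adding the first two rounds, gives the stated regret.

Each round replays $2n\le2mk^2T$ contexts and performs at most $mdn$ iterations of (1). The running time is therefore polynomial. ∎

## 5 Discussions

Our method never estimates an individual coefficient vector accurately, since each vector generates at most one sample. It controls only the weighted sums of coefficients that appear in the regret. The common support ensures that at most $k$ coordinates ever need attention.

The result has several limits. Without unlabeled contexts, the upper bound exceeds the lower bound by a factor $k\sqrt m$, apart from logarithms, and we do not know whether this factor is necessary. Assumption (A3) concerns all directions, so it is stronger than the compatibility condition used for the LASSO. The method also needs $k$ and $\kappa$, and its guarantee is in expectation. We have not optimized the powers of $1/\kappa$ and of the logarithm.

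## A Proof of Lemma 4.2

We first record a tail bound used throughout. Let $V_1,\dots,V_r$, with $0\le r\le4$, be random variables. Suppose each is bounded in absolute value by $|y_t|$, or by $\max_a|\langle v_a,x_a\rangle|$ for fixed vectors with $\|v_a\|\le1$. By (A2), their eighth moments are $O(K)$. For $C_0$ large enough, the Cauchy–Schwarz and Hölder inequalities give
$$
\mathbb P(\mathcal B)\le10dKe^{-L}\quad\Longrightarrow\quad
\mathbb E\big[|V_1\cdots V_r|\mathbf 1_{\mathcal B}\big]\le O(K\sqrt d)\,e^{-L/2}\le T^{-4}.\tag{5}
$$
Also, by Markov's inequality, $|\langle v,x_a\rangle|$ and $|\epsilon_t|$ each exceed $\sqrt L$ with probability at most $2e^{-L}$ when $\|v\|\le1$.

**Population bounds.** Take any policy with $p\ge p_0$ and a unit vector $v$. By (5),
$$
v^\top\Sigma v\le Lp+T^{-4}\le2Lp,\qquad \langle v,c\rangle^2\le p\,v^\top\Sigma v\le2Lp^2 .
$$
This proves the last claim of the lemma.

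For an admissible policy, exploration and (A3) give $\Sigma\succeq\kappa p_0I$. Split an arbitrary $v$ as $v_J+v_{J^c}$. Then
$$
\|v\|_\Sigma^2\le2\|v_J\|_\Sigma^2+4Lp\|v_{J^c}\|^2\le4L\|v\|^2_{H^0}.
$$
Writing $v_J=v-v_{J^c}$ and using (A3),
$$
\|v\|_{H^0}^2\le2\|v\|_\Sigma^2+(4L+1)p\|v_{J^c}\|^2\le\frac{7L}\kappa\|v\|_\Sigma^2 .
$$
Moreover, $\kappa p_0I\preceq H^0\preceq2LI$. So the first relation in (4) implies the second and third.

**Empirical bounds.** The scalar Chernoff bound gives $p/2\le\hat p\le2p$, except with probability $2e^{-np/8}$.

We use the following case of the matrix Chernoff bound (Tropp, 2012). Consider $n$ i.i.d. positive semidefinite matrices of size at most $k$ and norm at most $\rho$, whose mean has spectrum in $[0.9,1]$. Their average has spectrum in $[1/2,2]$, except with probability $2ke^{-n/(20\rho)}$.

By (5) and (3), truncation reduces $\Sigma_{JJ}$ by a positive semidefinite matrix of norm at most $T^{-4}\le0.1\kappa p_0$. After whitening by $\Sigma_{JJ}$, the truncated outer products have norm at most $kL/(\kappa p_0)\le k\Lambda/p_0$. Hence $\frac12\Sigma_{JJ}\preceq\hat\Sigma_{JJ}\preceq2\Sigma_{JJ}$, except with probability $2k\exp(-np_0/(20k\Lambda))$.

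Finally, let $\delta=\frac\Lambda2\sqrt{pD/n}$. By (3), $T^{-4}\le\delta\le p$. A truncated coordinate is bounded by $\sqrt L$, has variance at most $Lp$, and has bias at most $T^{-4}$. Bernstein's inequality gives $\|\hat c-c\|_\infty\le2\delta$, except with probability
$$
2d\exp\Big(-\frac{n\delta^2}{4Lp}\Big)=2d\exp\Big(-\frac{\Lambda^2D}{16L}\Big).
$$
By (3), the three failure probabilities sum to at most $e^{-D}$. ∎

## B Proofs of Lemmas 4.3 and 4.4

We need one lemma about clipping and one about vector-valued sums.

**Lemma B.1.** *Assume (4), and let $\|h\|_H\le\Lambda$. Let $z$ be a fresh sample under the policy, and let $Y$ be either a coordinate of $z$ or the accompanying reward. Then $V=\langle h,z\rangle Y$ satisfies*
$$
\mathbb EV^2\le\Lambda^4/50,\qquad \mathbb E(V-\operatorname{clip}(V))^2\le T^{-3}.
$$

*Proof.* We have $\|h\|^2\le\Lambda^3/p_0\le T$ and $\|h\|_\Sigma^2\le\Lambda^3$. Let $\mathcal B$ be the event that $|\langle h,z\rangle|>\|h\|\sqrt L$ or $|Y|>2\sqrt L$. By (5), $\mathbb E[V^2\mathbf 1_{\mathcal B}]\le T^{-3}$.

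Outside $\mathcal B$, we have $|V|\le2L\|h\|\le b$, so no clipping occurs. There we also have $V^2\le4L\langle h,z\rangle^2$, whose mean is at most $4L\Lambda^3\le\Lambda^4/75$. ∎

The next proof uses an exponential potential of the norm, as in Pinelis (1994).

**Lemma B.2.** *Let $Z^1,\dots,Z^n$ be adapted matrices with $d$ columns and at most $k$ rows, and let $M^s=\sum_{i\le s}Z^i$. Write $\mathbb E'$ for expectation given the steps before $s$. Suppose that, for all $s$ and all columns $j$,*
$$
\|Z^s_j\|\le\frac1{2\nu},\qquad \mathbb E'Z^s_j(Z^s_j)^\top\preceq\Lambda^4I,\qquad
\langle W,\mathbb E'Z^s\rangle\le\frac1T\sum_j\|W_j\|,
$$
*where $W=W(M^{s-1})$. Then $\max_j\|M^n_j\|\le7\Lambda^2\sqrt{nD}$ with probability at least $1-e^{-D}$.*

*Proof.* Let $\Phi_s=\sum_je^{\nu\varphi(M_j^s)}$. Consider one column, with current value $r$ and increment $Z$. Concavity of the square root and $\varphi\ge D/\nu$ give
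$$
\nu\varphi(r+Z)-\nu\varphi(r)\le\xi+\zeta,\qquad \xi=\frac{\nu\langle r,Z\rangle}{\varphi(r)},\qquad \zeta=\frac{\nu^2\|Z\|^2}{2D}.
$$
Here $|\xi|\le1/2$ and $0\le\zeta\le1/8$. Since $\nu^2\Lambda^4=D/n$, we have $\mathbb E'\xi^2\le D/n$ and $\mathbb E'\zeta\le k/(2n)\le D/(2n)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
$$
\mathbb E'e^{\xi+\zeta}\le1+\mathbb E'\xi+3D/n .
$$
Summing over columns,
$$
\mathbb E'\Phi_s\le(1+3D/n)\Phi_{s-1}+\nu\langle W,\mathbb E'Z^s\rangle\le(1+4D/n)\Phi_{s-1}.
$$
The last step uses $\sum_j\|W_j\|\le\Phi_{s-1}$, $\nu\le1$ and $1/T\le D/n$.

Since $\Phi_0=de^D\le e^{2D}$, it follows that $\mathbb E\Phi_n\le e^{6D}$. By Markov's inequality, $\Phi_n\le e^{7D}$ with probability at least $1-e^{-D}$. On this event every column has norm at most $7D/\nu=7\Lambda^2\sqrt{nD}$. ∎

**Proof of Lemma 4.3.** Let $V=WHW^\top$. The matrix $V^{\dagger/2}WH^{1/2}$ is a partial isometry, so $\|G^sH^{1/2}\|\le\Lambda$. The average $G_B$ satisfies the same bound.

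Write $\|\cdot\|_*$ for the nuclear norm. Since $\Lambda\Sigma\succeq H$ and $\|UH^{-1/2}\|=1$,
$$
\langle W,G^s\Sigma\rangle=\Lambda\operatorname{tr}\big(V^{\dagger/2}W\Sigma W^\top\big)
\ge\operatorname{tr}V^{1/2}=\|WH^{1/2}\|_*\ge\langle W,U\rangle .\tag{6}
$$

Let $Z^s=M^s-M^{s-1}$. By Lemma B.1, the clipping error of a column has mean squared norm at most $kT^{-3}\le T^{-2}$. So each column of $\mathbb E'Z^s$ is within $1/T$ of the corresponding column of $U-G^s\Sigma$. Together with (6), this verifies the third condition of Lemma B.2.

The columns of $U$ have norm at most $\sqrt\Lambda$. For a unit vector $v$, Lemma B.1 with $h=(G^s)^\top v$ gives
$$
\mathbb E'\langle v,Z_j^s\rangle^2\le3\big(\Lambda+\Lambda^4/50+T^{-2}\big)\le\Lambda^4 .
$$
Also, $\|Z_j^s\|\le2\sqrt k\,b\le1/(4\nu)$, because $np_0\ge64\Lambda^2kD$.

Thus Lemma B.2 applies both to $Z^s$ and to $Z^s-\mathbb E'Z^s$. Subtract the two sums and divide by $n$. With probability at least $1-2e^{-D}$, every column of $U-G_B\Sigma$ has norm at most
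$$
14\Lambda^2\sqrt{D/n}+1/T\le15\Lambda^{5/2}\eta\sqrt{mk}\le\mu .\qquad∎
$$

**Proof of Lemma 4.4.** In a round with an admissible state, (3) and (4) give
$$
\|\hat\theta_{t,g,J}\|\le\sqrt{\Lambda/p_0}\,\sqrt k\,b=\frac{\Lambda^{7/2}\sqrt k}{p_0}\le T,\qquad
\tau\|H^{-1}\|\le\frac\Lambda k,\qquad \frac{\tau k}{\hat p}\le2 .\tag{7}
$$
So each coefficient of $P_g$ changes by at most $T$ per round. Admissibility follows by induction, for as long as $J_t\subseteq S$.

Before clipping, $u_{t,g}$ has conditional mean $G\Sigma\theta_{t,g}$. Since $\|\theta_{t,g}\|_1\le1$, Lemma 4.3 gives $\|(G_B\Sigma-U)\theta_{t,g}\|\le\mu$. By Lemma B.1, clipping moves the mean of a block by at most $1/T\le\mu$. The same lemma bounds the second moments. ∎

## C Proof of Lemma 4.5

Let $\mathcal G$ be the set of contexts whose entries are all at most $\sqrt L$ in absolute value. Consider a round with $\chi_t=1$ and a row $x$ of a context in $\mathcal G$. By (7),
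$$
\eta|\langle x_J,\hat\theta_{t,g,J}\rangle|\le1/\Lambda,\qquad \tau\beta_{t,g}(x)\le L\Lambda+2\le\Lambda^2 .
$$
The rounding error is at most $T^{-5}(1+k\sqrt L)^2\le1/T$. Hence $\eta|r_{t,g}(x)|\le1$.

For a family $f=(f_g)$ of functions, write
$$
\pi[f]=\mathbb E_X\Big[\mathbf 1_{\mathcal G}(X)\sum_a\pi(a\mid X)f_{g(a)}(x_a)\Big],
$$
where $X$ is an independent context.

We use the standard exponential weights inequality. If $q_t\propto\exp(\eta\sum_{s<t}r_s)$ and $\eta|r_t|\le1$, then every distribution $q$ satisfies
$$
\sum_t\langle q-q_t,r_t\rangle\le\frac{\log K}\eta+\eta\sum_t\langle q_t,r_t^2\rangle .
$$
Apply this for each $X\in\mathcal G$ to the initial segment of rounds with $\chi_t=1$. Multiply by $1-\gamma$ and integrate over $X$. The exploration parts of $\pi^*$ and $\pi_t$ cancel, and $(1-\gamma)q_t\le\pi_t$. Therefore
$$
\sum_t\chi_t\big(\pi^*[r_t]-\pi_t[r_t]\big)\le\frac L\eta+\eta\sum_t\chi_t\,\pi_t[r_t^2].\tag{8}
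$$

**Second moments.** Since $\Sigma_{JJ}\preceq2H_{JJ}$ and $p\le2\hat p$,
$$
\pi_t[\beta_t]\le4mk,\qquad \pi_t\big[\langle x_J,\hat\theta_{t,g,J}\rangle^2\big]\le2\sum_g\|u_{t,g,J}\|^2 .
$$
Using $(\tau\beta)^2\le\Lambda^2\tau\beta$, $\tau mk\le1/2$ and Lemma 4.4, we get
$$
\mathbb E_t\,\pi_t[r_t^2]\le3\big(2mk\Lambda^4+2\Lambda^2+1\big)\le\Lambda^5mk .
$$
So the right side of (8) has expectation at most $(L+\Lambda^5)\bar R$.

**Means.** Let $f_{t,g}(x)=\langle x_{J},\theta_{t,g,J}\rangle$ with $J=J_t$, and let $e=\mu^2/\tau+1/T$. On $\mathcal G$, Lemma 4.4 gives
$$
|\mathbb E_tr_{t,g}(x)-f_{t,g}(x)-\tau\beta_{t,g}(x)|
\le2\mu\|x_J\|_{H_{JJ}^{-1}}+\frac1T
\le\tau\|x_J\|^2_{H_{JJ}^{-1}}+e .
$$
Consequently,
$$
f_{t,g}+\frac{\tau k}{\hat p_{t,g}}-e\ \le\ \mathbb E_tr_{t,g}\ \le\ f_{t,g}+2\tau\beta_{t,g}+e .
$$
Take expectations in (8), using the lower bound under $\pi^*$ and the upper bound under $\pi_t$. By (5) and (7), removing $\mathbf 1_{\mathcal G}$ from the terms $f_{t,g}$ and $\tau k/\hat p_{t,g}$ costs at most $4T^{-4}$ per round. Since $Te=\Lambda\bar R+1$ and $8\tau mkT=8\Lambda^5\bar R$,
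$$
\mathbb E[R_{\rm in}+Q]\le(L+\Lambda^5)\bar R+8\Lambda^5\bar R+2\Lambda\bar R+3\le10\Lambda^5\bar R .\qquad∎
$$

## D Proof of Lemma 4.6

**Validity of the tests.** Fix a coordinate $j$ and one of its tests. Consider the rounds in which $\chi_t=1$ and $j\notin J_t$.

We first check that $|\alpha_{t,g}|b\le1$. For test (a), this quantity is at most $\eta\sqrt{2k}\,\Lambda^3/p_0\le1$. For test (b), we have $|\hat c_{t,g,j}|\le\sqrt L\,\hat p_{t,g}$, so it is at most $\eta k\sqrt L\,b=\sqrt{Lp_0}/\Lambda^2\le1$.

The increment of $F_t$ is $\sum_g\alpha_{t,g}u_{t,g,j}$, and at most one term is nonzero. So it lies in $[-1,1]$. By Lemma 4.4:

- its conditional second moment is at most $\Lambda^4\sum_g\alpha_{t,g}^2$;
- its conditional mean is within $2\mu\sum_g|\alpha_{t,g}|$ of $\sum_g\omega_{t,g}\theta_{t,g,j}$.

Let $\bar F_t=\sum_{s\le t}\sum_g\omega_{s,g}\theta_{s,g,j}$. By $e^x\le1+x+x^2$, both processes $\exp\big(\pm(F_t-\bar F_t)-(w_t-L)\big)$ are supermartingales on these rounds. Ville's inequality and a union bound show that, with probability at least $1-2d(m+1)e^{-L}$,
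$$
|F_t-\bar F_t|\le w_t
$$
for all tests and all such rounds. Assume this event from now on.

If $j\notin S$, then $\bar F_t=0$, so $j$ is never added. Thus $\chi_t=1$ throughout.

For $j\in S\setminus J_0$, let $t_j$ be the last round with $j\notin J_t$. No test of $j$ fired before that round, so $|F_{t_j}|\le w_{t_j}+1$. Hence
$$
|\bar F_{t_j}|\le3w_{t_j}.\tag{9}
$$
Below, sums over $j$ range over $S\setminus J_0$.

**The comparator's part.** Consider test (a) for group $g$. We have $2\mu|\alpha|\le\Lambda^4\alpha^2+\mu^2/\Lambda^4$ and $L\le T\mu^2/\Lambda^4=\Lambda^2\eta\bar R$. Therefore
$$
w_{t_j}\le2\Lambda^2\eta\bar R+2\Lambda^4\eta^2\sum_{t\le T}\frac k{\hat p_{t,g}} .
$$
Dividing (9) by $\eta\sqrt k$ gives
$$
\Big|\sum_{t\le t_j}\theta_{t,g,j}\Big|\le\frac6{\sqrt k}\Big(\Lambda^2\bar R+\Lambda^4\eta\sum_{t\le T}\frac k{\hat p_{t,g}}\Big).
$$
Lemma 4.2 gives $\sum_j|c^*_{g,j}|\le\sqrt{2Lk}\,p_g^*$. Since $6\sqrt{2L}\le\Lambda$,
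$$
\sum_{g,j}c^*_{g,j}\sum_{t\le t_j}\theta_{t,g,j}\le\Lambda^3\bar R+Q.\tag{10}
$$

**The learner's part.** By (3) and Lemma 4.2,
$$
\|\hat c_{t,g,S}\|\le(\sqrt{2L}+1)p_{t,g}\le2\sqrt L\,p_{t,g}.
$$
So in each round the weights of tests (b), now also indexed by $j$, satisfy
$$
\sum_{g,j}\alpha_{t,g,j}^2\le8L\eta^2k^2,\qquad \sum_{g,j}|\alpha_{t,g,j}|\le\eta k\sqrt{8Lmk}.
$$
Sum (9) over $j$ and divide by $\eta k$. This gives
$$
\Big|\sum_{g,j}\sum_{t\le t_j}\hat c_{t,g,j}\theta_{t,g,j}\Big|
\le3\Big(\frac L\eta+8L\Lambda^4\eta kT+2\mu T\sqrt{8Lmk}\Big)\le\Lambda^5\bar R.\tag{11}
$$
By (A1) and (4), replacing $\hat c$ with $c$ changes this sum by at most
$$
\sum_{t,g}\Lambda\sqrt{p_{t,g}D/n}\le T\Lambda\sqrt{mD/n}\le\Lambda^2\bar R .
$$
Combining this with (10) and (11) gives $R_{\rm out}\le Q+2\Lambda^5\bar R$. ∎

## E Proof of Theorem 3.3

We use a hypercube of coefficient vectors, as in Assouad's method.

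**The instances.** Let $m'=\max(1,\lfloor m/2\rfloor)\ge m/3$. If $m\ge2$, form $m'$ disjoint pairs of group representatives. If $m=1$, form one pair from any two arms.

To draw a context, choose a pair $i$ uniformly and, independently, $\xi$ uniformly from $\{\pm1\}^{d-1}$. Set
$$
x_a=\tfrac14(v_a,\ \zeta_a\xi).
$$
Here $v_a=1$ if $a$ belongs to pair $i$, and $v_a=-1$ otherwise. The fixed sign $\zeta_a$ is $-1$ for the second arm of each pair and $1$ for all other arms. The noise is $N(0,1/16)$.

For a unit vector $v$, we have $\mathbb E\exp(\langle v,x_a\rangle^2)\le e^{1/8}(3/4)^{-1/2}\le2$. The noise satisfies its tail bound as well, so (A2) holds. The columns of $X$ are independent, all but the first are centered, and every entry has square $1/16$. So (A3) holds with $\kappa=1/16$ and $J_0=\{1\}$.

Let $\delta=\sqrt{m'/(16T)}$, so that $k\delta\le1/4$. Draw independent uniform vectors $\sigma_1,\dots,\sigma_{m'}\in\{\pm1\}^{k-1}$. The groups of pair $i$ receive the constant coefficient vector $(\frac12,\delta\sigma_i,0,\dots,0)$. A leftover group receives $(\frac12,0,\dots,0)$. Then (A1) holds with $S=\{1,\dots,k\}$.

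**The information bound.** Let $T_i$ be the number of plays in the groups of pair $i$, so that $\sum_iT_i\le T$. Fix all signs except $\sigma_{ij}$, and let $\mathbb P_\pm$ be the two laws of the history.

Flipping $\sigma_{ij}$ changes the mean of each of these plays by $\delta/2$. Each play therefore contributes $2\delta^2$ to the Kullback–Leibler divergence. By convexity, the mutual information between $\sigma_{ij}$ and the history, given the other signs, is at most
$$
\tfrac14\,\mathbb E\big[\mathrm{KL}(\mathbb P_+\|\mathbb P_-)+\mathrm{KL}(\mathbb P_-\|\mathbb P_+)\big]=\delta^2\,\mathbb ET_i .
$$
Let $\bar\sigma_i$ be the posterior mean of $\sigma_i$ before a given round. Jensen's and Pinsker's inequalities give $\mathbb E\bar\sigma_{ij}^2\le2\delta^2\mathbb ET_i$. Hence
$$
\frac1{m'}\sum_i\mathbb E\|\bar\sigma_i\|^2\le\frac{2\delta^2(k-1)T}{m'}=\frac{k-1}8 .
$$

**The regret.** Let $\xi'$ be the first $k-1$ entries of $\xi$. Arms outside the current pair have negative mean reward. The current context is independent of the past, so the learner's expected reward in the round is at most
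$$
\frac18+\frac\delta4\,\mathbb E|\langle\xi',\bar\sigma_i\rangle|\le\frac18+\frac\delta4\sqrt{\frac{k-1}8}.
$$
The sharp Khinchin inequality (Szarek, 1976) states that $\mathbb E|\langle\xi',v\rangle|\ge\|v\|/\sqrt2$. So the optimal policy earns at least $\frac18+\frac\delta4\sqrt{(k-1)/2}$ per round. The regret, averaged over the signs, is therefore at least
$$
\frac{T\delta}4\sqrt{\frac{k-1}8}=\frac1{16}\sqrt{\frac{m'(k-1)T}8}\ge\frac{\sqrt{mkT}}{120}.
$$
Some choice of signs attains this value. ∎
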